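\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\vec#1{\boldsymbol{#1}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Corner effects and exact interior rates for penalized splines in additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an example in which additive penalized splines converge more slowly than univariate ones at interior points, and it determines the exact rates.
The model is Gaussian with two components in $C^{2m}$. The covariates are uniform on a rhombus with dependence parameter $\rho\in(0,1)$, the two-covariate form of the simulation design of Yoshida and Naito (2012).
The estimator is that of Marx and Eilers (1998), with difference order $m\geq2$, degree at least $m-1$, a bounded ridge parameter, and between $n^{2/5}$ and $o(\sqrt{n/\log n})$ knots.
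The best interior mean squared error that non-random smoothing parameters can guarantee is of order $n^{-2\theta/(2\theta+1)}$.
For the centered components $\theta=2m(m+2)/(2m+1)$, although $\theta=2m$ is attained when the other component is known.
For the fitted surface, $\theta$ is determined by a complex root of a transcendental equation, and it equals $2m$ if and only if $\rho$ is at least a threshold $\rho_m$.
\end{abstract}

\section{Introduction}

The additive model
$$
E[Y|\vec{X}=\vec{x}]=\eta(\vec{x})=\eta_1(x_1)+\cdots+\eta_D(x_D)
$$
is attractive because each $\eta_j$ is expected to be estimable as accurately as if the other components were known. This is called the oracle property.
A standard way of fitting the model is the penalized spline method of Eilers and Marx (1996), which uses $B$-splines of degree $p$ on $K_n$ knot intervals and penalizes the $m$th differences of the coefficients.
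Marx and Eilers (1998) fit all components at once after adding a small ridge penalty. Following Yoshida and Naito (2012), we call the result the ridge corrected penalized spline estimator (RCPS).

For $D=1$, Claeskens et al. (2009) distinguished a small-knot scenario, in which the knots control the smoothing, from a large-knot scenario, in which the penalty does.
In the second scenario, Li and Ruppert (2008), Wang et al. (2011) and Xiao et al. (2012) showed that the estimator acts as a kernel smoother of order $2m$. Its mean squared error (MSE) at an interior point is $O(n^{-4m/(4m+1)})$ for a function in $C^{2m}$.
As for smoothing splines (Rice and Rosenblatt (1983)), the bias is larger at the boundary, but this effect is confined to a thin layer.

For $D>1$, Yoshida and Naito (2012) studied the RCPS in generalized additive models in the small-knot scenario. They concluded that each component has the asymptotic form of a univariate penalized spline (their Remark 1), and they left the large-knot scenario open (their Remark 2).
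Oracle results for other additive estimators were obtained by Mammen et al. (1999), van de Geer and Muro (2014) and Wahl (2014).
More recently, Huang and Su (2021) derived global rates for penalized splines in a wide class of models, and Cho and Liu (2026) obtained univariate rates for the main effects of smoothing spline ANOVA.
Non-rectangular supports were treated for kernel estimators of multiplicative densities by Lee et al. (2015).
The closest negative result known to us is that of Rice (1986), who showed that the smoothing bias of a partial spline enters the coefficient of a correlated linear term.

This paper determines how far the equivalence with the univariate estimator extends to the large-knot scenario, for the two-covariate form of the correlated design in the simulation of Yoshida and Naito (2012). The support of this design is a rhombus.
We show, for Gaussian responses, that its two acute corners transmit the boundary bias to the interior.
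Take $m=2$, the range of knots stated in the abstract, and non-random smoothing parameters. Then the best rate for the centered components is $n^{-32/37}$ for every $\rho\in(0,1)$, while the oracle attains $n^{-8/9}$.
The fitted surface does not depend on any centering. It attains $n^{-8/9}$ if and only if $\rho\geq\rho_2\approx0.283$, so for the surface it is weak dependence that does the damage.
The lower bounds need only polynomial components. To our knowledge, neither the effect nor the rates have been described before.

The effect is a statistical counterpart of the pollution caused by corners in finite element methods (Strang and Fix (1973)), and we use the Mellin transform as in Kondrat'ev (1967).
The equation for the exponent is a hyperbolic version of the one for the corner eddies of Moffatt (1964).
The main difficulty is to show that the polluting term does not vanish, whatever the ratio of the two smoothing parameters. For this we adapt the vanishing lemma of Riemann--Hilbert theory (Zhou (1989)).

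Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 treats the mixed model fit, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Penalized spline estimator on a correlated design}

\subsection{The additive model and the design}

We observe independent copies $(Y_i,\vec{X}_i)$, $i=1,\cdots,n$, of
$$
Y=\eta(\vec{X})+\varepsilon,\qquad \eta(\vec{x})=\eta_1(x_1)+\eta_2(x_2),\qquad E[\eta_j(X_j)]=0,
$$
where $\varepsilon\sim N(0,1)$ is independent of $\vec{X}$. The covariates are
\begin{equation}
X_1=\frac{\xi_1+\rho\xi_2}{1+\rho},\qquad X_2=\frac{\rho\xi_1+\xi_2}{1+\rho},\label{design}
\end{equation}
where $\xi_1,\xi_2$ are independent $U(0,1)$ variables. For $0<\rho<1$, the law $P$ of $\vec{X}$ is uniform on
$$
\Omega=\{\vec{x}:\ \rho x_1\leq x_2\leq x_1/\rho,\ \ \rho(1-x_1)\leq 1-x_2\leq(1-x_1)/\rho\}.
$$
Both marginal densities equal $f(x)=f_0\min\{x,1-x,x_*\}$, with $f_0=(1+\rho)^2/\rho$ and $x_*=\rho/(1+\rho)$.
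We write $I_\delta=[\delta,1-\delta]$ and $\Omega_\delta=\Omega\cap I_\delta^2$.

\subsection{The ridge corrected penalized spline estimator}

Let $\vec{B}(x)$ be the vector of the $K_n+p$ $B$-splines of degree $p$ on $[0,1]$ with equidistant knots $\kappa_k=k/K_n$, and let $\Delta_m$ be the $m$th difference matrix.
The RCPS coefficient $\hat{\vec{b}}=(\hat{\vec{b}}_1,\hat{\vec{b}}_2)$ minimizes
$$
\sum_{i=1}^n\Big\{Y_i-\sum_{j=1}^2\vec{B}(X_{ij})^T\vec{b}_j\Big\}^2+\sum_{j=1}^2\lambda_{jn}|\Delta_m\vec{b}_j|^2+\gamma_n|\vec{b}|^2 .
$$
If $\gamma_n=0$, we take the minimizer of least Euclidean norm.
In either case the entries of $\hat{\vec{b}}_1$ and $\hat{\vec{b}}_2$ have equal sums. This is not the constraint $E[\eta_j(X_j)]=0$, so we center the components in the usual way:
$$
\hat\eta_j(x)=\vec{B}(x)^T\hat{\vec{b}}_j-\frac1n\sum_{i=1}^n\vec{B}(X_{ij})^T\hat{\vec{b}}_j .
$$
The fitted surface is $\hat\eta(\vec{x})=\vec{B}(x_1)^T\hat{\vec{b}}_1+\vec{B}(x_2)^T\hat{\vec{b}}_2$.

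\subsection{The population fit}

Put $\mu_j=\lambda_{jn}/(nK_n^{2m-1})$. For $\mu_1,\mu_2>0$, let $(u_1,u_2)$ minimize
\begin{equation}
\int\{\eta(\vec{x})-u_1(x_1)-u_2(x_2)\}^2dP+\sum_{j=1}^2\mu_j\int_0^1\{u_j^{(m)}(x)\}^2dx\label{pop}
\end{equation}
over $u_j$ in the Sobolev space $H^m[0,1]$ with $E[u_j(X_j)]=0$. We call $e_j=u_j-\eta_j$ the population bias.
The equivalent bandwidths are $h_j=\mu_j^{1/(2m)}$. We also use
$$
\mu=\max_j\mu_j,\quad \ell=(\mu/f_0)^{1/(2m+1)},\quad h=\min\{h_1,h_2,1\},\quad \bar h=\min\{\max_jh_j,1\}.
$$
The number $\ell$ is the width of the boundary layer.

\section{Asymptotic theory}

{\noindent\bf Assumptions}
\begin{enumerate}
\item The design is (\ref{design}) with a fixed $\rho\in(0,1)$, and $\delta\in(0,\rho/3]$ is fixed.
\item $m\geq2$, $p\geq m-1$ and $\eta_1,\eta_2\in C^{2m}[0,1]$.
\item $K_n\geq n^{2/5}$ and $K_n^2\log n=o(n)$.
\item $K_n$, $\lambda_{jn}\geq0$ and $\gamma_n\geq0$ are non-random, and $\gamma_n=O(1)$.
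\end{enumerate}

The corner enters the results through the entire function
$$
\chi(z)=\frac{\sinh(az)}{z\sinh a},\qquad a=\log(1/\rho).
$$

\begin{proposition}\label{roots}
In $\re z\geq0$, the roots of $\chi(z)^2=1$ are simple, each vertical strip contains finitely many of them, and the only real one is $z=1$.
The non-real roots of smallest real part are a single pair $z_1,\bar z_1$, and $\chi(z_1)=-1$.
The number $\sigma=\sigma(\rho)=\re z_1$ increases continuously and strictly from $1$ to $\infty$ as $\rho$ runs through $(0,1)$.
\end{proposition}

Hence there is a unique $\rho_m\in(0,1)$ with $\sigma(\rho_m)=m$. Define the boundary values
$$
\vec{\beta}^0=(\eta_1^{(m)}(0),\eta_2^{(m)}(0)),\qquad \vec{\beta}^1=(-1)^m(\eta_1^{(m)}(1),\eta_2^{(m)}(1)).
$$
A univariate fit has interior bias $O(\mu)=O(\ell^{2m+1})$. In the additive fit, $\vec{\beta}^0$ and $\vec{\beta}^1$ produce larger terms.

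\begin{proposition}\label{bias}
Under Assumptions 1 and 2, let $\mu_1,\mu_2>0$, $\mu\to0$ and $(\mu_1,\mu_2)/\mu\to\vec{\vartheta}\in[0,1]^2$.
There are nonzero linear maps $\Lambda_-:\mathbb{R}^2\to\mathbb{R}$ and, if $\sigma<m$, $\Lambda_+:\mathbb{R}^2\to\mathbb{C}$, depending only on $(m,\rho,\vec{\vartheta})$, and a locally bounded $\Phi:(0,1)\to\mathbb{C}$, depending only on $\rho$, such that the following hold uniformly in $x\in I_\delta$ and $\vec{x}\in\Omega_\delta$.
\begin{enumerate}
\item[(a)] $e_j(x)=(-1)^{j+1}\ell^{m+2}\Lambda_-(\vec{\beta}^0+\vec{\beta}^1)+o(\ell^{m+2})$.
\item[(b)] If $\sigma<m$, then
$$
\sum_{j=1}^2e_j(x_j)=\re\Big[\ell^{m+1+z_1}\sum_{j=1}^2\{\Lambda_+(\vec{\beta}^0)\Phi(x_j)+\Lambda_+(\vec{\beta}^1)\Phi(1-x_j)\}\Big]+o(\ell^{m+1+\sigma}).
$$
If also $\Lambda_+(\vec{\beta}^0)\neq0$, then $\sup_{\Omega_\delta}|e_1(x_1)+e_2(x_2)|\asymp\ell^{m+1+\sigma}$.
\item[(c)] If $\sigma\geq m$, then $e_1(x_1)+e_2(x_2)=O(\mu)$.
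\end{enumerate}
When $\vec{\vartheta}=(1,1)$, $\Lambda_\pm(\vec{\beta})$ is a nonzero multiple of $\beta_1\pm\beta_2$.
\end{proposition}

The next theorem transfers this to the RCPS. Expectations, variances and MSEs are conditional on the design $\mathbb{X}=(\vec{X}_1,\cdots,\vec{X}_n)$.

\begin{theorem}\label{mv}
Under the Assumptions, there are constants $c,C>0$ such that the following hold uniformly in $x\in I_\delta$ and $\vec{x}\in\Omega_\delta$.
\begin{enumerate}
\item[(a)] If $K_nh\geq1$, the biases of $\hat\eta_j(x)$ and $\hat\eta(\vec{x})$ equal $e_j(x)$ and $e_1(x_1)+e_2(x_2)$, respectively, up to
$$
O_P(\bar h^mK_n^{-1}h^{-3/2}+n^{-1/2})+o_P((nh)^{-1/2}).
$$
Their variances are at most $C/(nh)$ with probability tending to one.
\item[(b)] If $t_n\to0$ and $t_n\geq\max\{h_j,K_n^{-1}\}$ for a given $j$, the variances of $\hat\eta_j(x)$ and $\hat\eta(\vec{x})$ are at least $c/(nt_n)$ with probability tending to one.
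\end{enumerate}
\end{theorem}

Define the interior risks of the components and of the surface,
$$
\mathcal{R}_1(\eta)=\max_j\sup_{x\in I_\delta}{\rm MSE}[\hat\eta_j(x)|\mathbb{X}],\qquad
\mathcal{R}_2(\eta)=\sup_{\vec{x}\in\Omega_\delta}{\rm MSE}[\hat\eta(\vec{x})|\mathbb{X}],
$$
and the exponents
$$
\theta_1=\frac{2m(m+2)}{2m+1},\qquad \theta_2=\frac{2m(m+1+\min\{\sigma(\rho),m\})}{2m+1}.
$$
Thus $m<\theta_1<\theta_2\leq2m$, and $\theta_2=2m$ exactly when $\rho\geq\rho_m$.
Let $g(x)=(1-x)^{2m}-E[(1-X_1)^{2m}]$ and $\eta^{[j]}(\vec{x})=g(x_j)$. The following is the main result.

\begin{theorem}\label{rate}
Under the Assumptions, let $k\in\{1,2\}$ and $\theta=\theta_k$.
\begin{enumerate}
\item[(a)] If $\mu_1=\mu_2=n^{-2m/(2\theta+1)}$, then $\mathcal{R}_k(\eta)=O_P(n^{-2\theta/(2\theta+1)})$ for every $\eta$.
\item[(b)] There is $c>0$ such that, for all non-random sequences $\lambda_{1n},\lambda_{2n}\geq0$,
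$$
\Pr\Big(\max_{j=1,2}\mathcal{R}_k(\eta^{[j]})\geq c\,n^{-2\theta/(2\theta+1)}\Big)\longrightarrow1 .
$$
\item[(c)] With $\mu_j=n^{-2m/(4m+1)}$, the centered univariate penalized spline fitted to $(X_{i1},Y_i-\eta_2(X_{i2}))$ has MSE $O_P(n^{-4m/(4m+1)})$, uniformly on compact subsets of $(0,1)$. So do the components of the RCPS if the design has $\rho=0$ instead.
\end{enumerate}
\end{theorem}

Under the tuning that suits the oracle, the RCPS remains asymptotically normal, but its bias dominates.

\begin{corollary}\label{inter}
Under the Assumptions, let $\mu_1=\mu_2=n^{-2m/(4m+1)}$ and $x\in(0,1)$. Then
$$
\frac{\hat\eta_j(x)-\eta_j(x)-e_j(x)}{V[\hat\eta_j(x)|\mathbb{X}]^{1/2}}\stackrel{d}{\longrightarrow}N(0,1).
$$
If $\beta^0_1+\beta^1_1\neq\beta^0_2+\beta^1_2$, every interval with end points $\hat\eta_j(x)+O_P(n^{-2m/(4m+1)})$ covers $\eta_j(x)$ with probability tending to zero.
\end{corollary}

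The corollary applies to any interval built from the standard error and a bias correction of the univariate order $\mu$.

\vspace{3mm}
\noindent{\bf Remark 1}\
Yoshida and Naito (2012) simulate with three covariates and $(p,m)=(3,2)$, $K_n=2\lceil n^{2/5}\rceil$, $\gamma_n=10^{-4}$ and $\rho=0.2$. These values satisfy our Assumptions.
Numerically, $z_1\approx1.67+2.57i$ at $\rho=0.2$, and $\rho_2\approx0.283$. With two covariates the best rates are therefore $n^{-32/37}$ for the components and about $n^{-0.882}$ for the surface.
The loss is small for $m=2$ and is greater for higher orders: $\theta_1<m+3/2$, against $2m$ for the oracle.

\vspace{3mm}
\noindent{\bf Remark 2}\
The term in Proposition \ref{bias}(a) is constant in $x$. The two boundary layers acquire opposite nonzero masses, and centering spreads these over the whole interval.
The term in (b) cannot be removed by another centering. Since $z_1$ is not real, it oscillates in $\log\mu$.

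\vspace{3mm}
\noindent{\bf Remark 3}\
Proposition \ref{bias} allows $\vec{\vartheta}=(1,0)$. Thus undersmoothing the second component, the usual remedy for the effect found by Rice (1986), does not remove these terms from the population bias.

\vspace{3mm}
\noindent{\bf Remark 4}\
All the terms in Proposition \ref{bias} are $o(\mu^{1/2})$. They are invisible in a theory that resolves the bias only to order $\mu^{1/2}$, such as the one anticipated in Remark 2 of Yoshida and Naito (2012). What fails in the large-knot scenario is the equivalence with the univariate estimator.

\section{The mixed model representation}

Consider the truncated power spline of degree $p\geq1$ whose knot coefficients are independent normal random effects with non-random variances $\sigma_j^2$.
Its penalized quasi likelihood fit is the case $m=p+1$, $\gamma_n=0$ of Section 2.2, with $\lambda_{jn}$ proportional to $K_n^{2p}\sigma_j^{-2}$ (Yoshida and Naito (2012), Section 4).
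Their Theorem 3 corresponds to the MSE rate $n^{-2m/(2m+1)}$ for components in $C^m$.

Theorem \ref{rate} shows exactly how much this fit can gain, under our Assumptions, from components in $C^{2m}$.
For linear splines the rate for the components improves from $n^{-4/5}$ to $n^{-32/37}$, while the oracle reaches $n^{-8/9}$.
For cubic splines it improves from $n^{-8/9}$ to $n^{-32/35}$, while the oracle reaches $n^{-16/17}$.
No non-random choice of the variance components guarantees more, even for polynomials.

\section{Discussion}

On a convex support with a constant joint density, the boundary bias of an additive penalized spline can determine its interior rate of convergence.
The cause is that the conditional expectation operator between the covariates is scale invariant at an acute corner, and hence not compact. The usual assumption of a joint density bounded above and below on the square excludes this.

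The lower bounds concern the RCPS and are not minimax bounds. They do not cover fewer than $n^{2/5}$ knots, where splines of high degree can exploit smoothness without the penalty, nor data-driven smoothing parameters.
The constants depend on $\rho$, and no uniformity as $\rho\to0$ is claimed.
We expect similar behavior for non-Gaussian responses and for more covariates, but have not proved it.

\section*{Appendix}

We write $K=K_n$ and $N=2m+1$. Constants $c,C$ may depend on $m,p,\rho,\delta,\eta$ and $\sup_n\gamma_n$, but not on $n$ or $\mu_j$.
Let $\langle v,w\rangle=\int_0^1vwf$, with norm $\|\cdot\|$, let $Pv=\langle v,1\rangle$, and let $\|\cdot\|_2$ be the unweighted $L_2$ norm.
For a pair $v=(v_1,v_2)$, put $v_\pm=v_1\pm v_2$ and $v_\oplus(\vec{x})=v_1(x_1)+v_2(x_2)$, and let $\|v_\oplus\|$ be the $L_2(P)$ norm. Put $j'=3-j$.

The operator
$$
Tv(x)=E[v(X_2)|X_1=x]=\langle k_x,v\rangle,\qquad k_x(t)=\frac{1_\Omega(x,t)}{|\Omega|f(x)f(t)},
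$$
is a self-adjoint contraction on $L_2(f)$. For $x\in I_\delta$, $k_x$ is bounded by $C$ and supported in $I_{\rho\delta}$. For $x\leq x_*$, $Tv(x)$ equals
$$
T_0v(x)=\frac{1}{2x\sinh a}\int_{\rho x}^{x/\rho}v(t)dt .
$$
Let $\tilde v(z)=\int_0^\infty v(x)x^zdx$ be the Mellin transform. On $\re z=0$ it is, up to a constant factor, an isometry from $L_2(\mathbb{R}_+,x\,dx)$. Direct integration gives
\begin{equation}
T_0x^{z-1}=\chi(z)x^{z-1},\qquad T_0\log x=\log x+\chi'(1),\qquad \widetilde{T_0v}=\chi\tilde v.\label{symbol}
\end{equation}
On $\re z=0$, $\chi$ is real and $|\chi|\leq a/\sinh a<1$. Also $\chi(z)\to0$ as $|z|\to\infty$ in any vertical strip.

Let $Q\subset[0,1]$ be an interval of length $t$, and put $f(Q)=\int_Qf$. Since $f$ is concave, $f\geq\max_Qf/4$ on the middle half of $Q$. Therefore $f(Q)\geq ct^2$, and $f(Q)\geq ct$ if $Q$ meets $I_\delta$. It also follows that polynomials $v$ of degree at most $p$ satisfy
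\begin{equation}
\sup_Qv^2\leq Cf(Q)^{-1}\int_Qv^2f.\label{poly}
\end{equation}
Applying this to a Taylor polynomial gives, whenever $v^{(m)}$ is a finite measure,
\begin{equation}
t^k\sup_Q|v^{(k)}|\leq C\Big\{f(Q)^{-1/2}\|v\|+t^{m-1}\int_Q|v^{(m)}|\Big\},\qquad 0\leq k<m.\label{sob}
\end{equation}

\subsection*{Proof of Proposition \ref{roots}}

The properties of $\chi$ just noted exclude roots on the imaginary axis and leave finitely many in each strip. On the positive real axis $\chi$ is increasing, with $\chi(1)=1$ and $\chi'(1)=a\coth a-1>0$.
Put $c_a=\sinh a/a>1$ and $w=az=\alpha+i\nu$. The equation $\chi=\pm1$ reads $\sinh w=\pm c_aw$. At a multiple root also $\cosh w=\pm c_a$, so $w^2=1-c_a^{-2}$ and $w$ is real. Hence all roots are simple.

For $\alpha,\nu>0$, separating real and imaginary parts shows that $\chi^2=1$ is equivalent to
\begin{equation}
\frac{\tan\nu}{\nu}=\frac{\tanh\alpha}{\alpha},\qquad |\cos\nu|\,\frac{\sinh\alpha}{\alpha}=c_a,\label{two}
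\end{equation}
and then $\chi$ has the sign of $\cos\nu$. The first equation forces $\nu\in(k\pi,k\pi+\pi/2)$ for some $k\geq1$.
For $k=1$ it defines a function $\nu(\alpha)$ that decreases to $\pi$. The left side of the second equation then increases strictly from a limit below $1$ to $\infty$.
So exactly one root $z_1$ has $k=1$, and $\chi(z_1)=-1$. Its $\alpha$ is continuous and increasing in $a$, and is bounded away from zero.

Taking moduli, every root satisfies $\sinh^2\alpha-c_a^2\alpha^2=c_a^2\nu^2-\sin^2\nu$. The right side is positive and increasing in $\nu>0$. The left side is positive only for $\alpha>a$, and it increases there. Thus $\sigma>1$, and the roots with $k\geq2$ have larger real part.

Finally, the logarithm of the second equation in (\ref{two}) is
$$
\int_1^\sigma\{at\coth(at)-1\}\frac{dt}{t}=-\log|\cos\nu| .
$$
The left side is strictly increasing in $a$ and in $\sigma$, and the right side decreases to $0$ as $a\to\infty$. So $\sigma$ decreases strictly in $a$, with limit $1$. As $a\to0$, $\sigma=\alpha/a\to\infty$. $\Box$

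\vspace{4mm}
Four lemmas are needed for Proposition \ref{bias}.

\begin{lemma}\label{gap}
$T$ has norm less than $1$ on $\{v:Pv=0\}$. Consequently
$$
\|v_1-Pv_1\|+\|v_2-Pv_2\|+|Pv_1+Pv_2|\leq C\|v_\oplus\| .
$$
\end{lemma}

\begin{proof}
The restrictions of $k_x(t)$ to $[0,x_*]^2$ and $[1-x_*,1]^2$ act on orthogonal subspaces. Each is a compression of $T_0$, up to reflection, and so has norm at most $a/\sinh a<1$ by (\ref{symbol}).
The rest of the kernel is bounded and defines a compact operator. Hence the spectrum of $T$ near $\pm1$ consists of isolated eigenvalues.
If $Tv=\pm v$, then $v(X_1)=\pm v(X_2)$ almost surely. Since $\Omega$ contains a neighborhood of the open diagonal, $v$ is constant. The inequality follows by expanding $\|v_\oplus\|^2$.
\end{proof}

\begin{lemma}\label{corner}
Fix a sign, $\epsilon\in(0,x_*]$, and $\tau>0$ that is not the real part of a zero of $1\pm\chi$. If $w\in L_2(f)$ and $(1\pm T)w=0$ on $(0,\epsilon)$, then
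$$
w(t)=\sum_zc_zt^{z-1}+R(t),\qquad 0<t<\rho^{m+1}\epsilon,
$$
where $z$ runs over the zeros of $1\pm\chi$ with $0<\re z<\tau$. Moreover $|c_z|\leq C\|w\|$, $R\in C^m$, and $|R^{(k)}(t)|\leq C\|w\|t^{\tau-1-k}$ for $0\leq k\leq m$.
\end{lemma}

\begin{proof}
Let $v=w1_{(0,\epsilon)}$. Then $\psi=(1\pm T_0)v$ is supported in $[\rho\epsilon,\epsilon/\rho]$. So $\tilde\psi$ is entire, has $L_2$ norm at most $C\|w\|$ on each fixed vertical line, and tends to zero in vertical strips. By Mellin inversion,
$$
v(t)=\frac1{2\pi i}\int_{\re z=0}\frac{\tilde\psi(-z)}{1\pm\chi(z)}\,t^{z-1}dz .
$$
Move the line to $\re z=\tau$. The residues give the sum, and by Plancherel's theorem the remaining integral $R$ satisfies $\int_0^\infty|R|^2t^{1-2\tau}dt\leq C\|w\|^2$.
By (\ref{symbol}), $R=\mp T_0R$ on $(0,\rho\epsilon)$. The Cauchy--Schwarz inequality now gives the bound for $k=0$. The other bounds follow by induction, on $(0,\rho^{k+1}\epsilon)$, from
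$(tR)'=\mp\{\rho^{-1}R(t/\rho)-\rho R(\rho t)\}/(2\sinh a)$.
\end{proof}

By Lemma \ref{gap} and (\ref{sob}), the minimizer of (\ref{pop}) exists and is unique. Put $r_j=e_j+Te_{j'}$ and $y_j=\mu_ju_j^{(m)}$. The Euler equation is
\begin{equation}
\langle r_j,v\rangle+\int_0^1y_jv^{(m)}=0,\qquad v\in H^m[0,1].\label{euler}
\end{equation}
It holds for constant $v$ because $Pr_j=0$. Equivalently,
\begin{equation}
y_j^{(m)}=(-1)^{m+1}fr_j,\qquad y_j^{(k)}(0)=y_j^{(k)}(1)=0\quad(0\leq k<m).\label{ode}
\end{equation}
In particular $u_j\in C^{2m}[0,1]$. Let $D_\delta=\inf_{t\in\mathbb{R}}\{\|e_1-t\|_{L_2(I_\delta)}+\|e_2+t\|_{L_2(I_\delta)}\}$.

\begin{lemma}\label{apriori}
Let $\mu\leq1$.
\begin{enumerate}
\item[(a)] $\sum_j\{\|e_j\|^2+\mu_j\|e_j^{(m)}\|_2^2\}\leq C\ell^{2m+2}$.
\item[(b)] For every $\delta\in(0,1/2)$, $\sup_{I_\delta}|r_j|\leq C\mu+C\mu^{1/(4m)}D_{\rho\delta/4}$.
\item[(c)] Let $1\leq\alpha\leq m$. If $w\in C^m(0,1]$ vanishes on $[1/2,1]$ and $|w^{(k)}(x)|\leq x^{\alpha-1-k}$ for $1\leq k\leq m$, then $|\langle r_j,w\rangle|\leq C\ell^{m+1+\alpha}$.
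\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the sum $\mathcal{E}^2$. Take $v=e_j$ in (\ref{euler}), use Lemma \ref{gap}, and integrate by parts once:
$$
c\mathcal{E}^2\leq\sum_j\mu_j\Big|\int\eta_j^{(m)}e_j^{(m)}\Big|\leq C\sum_j\mu_j\sup|e_j^{(m-1)}| .
$$
By (\ref{sob}) with $t=\mu_j^{1/N}$, we have $\mu_j\sup|e_j^{(m-1)}|\leq C\mu_jt^{-m}\mathcal{E}\leq C\ell^{m+1}\mathcal{E}$.

(b) Let $G$ have Fourier transform $(1+\omega^{2m})^{-1}$. This is the equivalent kernel of Wang et al. (2011). It has integral $1$, $G+(-1)^mG^{(2m)}$ is the unit mass at $0$, and $G$ and its derivatives decay exponentially.
Fix $x_0\in I_\delta$, put $t=\{\mu_j/f(x_0)\}^{1/(2m)}$, and let $\Gamma(x)$ be $t^{-1}G((x-x_0)/t)$ times a smooth function that equals $1$ on $I_{\delta/2}$ and vanishes outside $I_{\delta/4}$. By (\ref{ode}),
$$
f(x_0)e_j+(-1)^m\mu_je_j^{(2m)}+\{f-f(x_0)\}e_j+fTe_{j'}=(-1)^{m+1}\mu_j\eta_j^{(2m)} .
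$$
Integrate this against $\Gamma$, and write $D=\sum_k\|e_k\|_{L_2(I_{\rho\delta/4})}$.
The first two terms give $f(x_0)e_j(x_0)+O(e^{-c/t}D)$. The third is $O(t^{1/2}D)$, since $f$ is Lipschitz.
The function $fTe_{j'}$ is a constant times the integral of $e_{j'}$ between Lipschitz limits. On $I_{\delta/4}$ its supremum and its H\"older constant of order $1/2$ are therefore at most $CD$, and the fourth term gives $f(x_0)Te_{j'}(x_0)+O(t^{1/2}D)$.
Thus $|r_j(x_0)|\leq C\mu+Ct^{1/2}D$. Neither the equation nor $r_j$ changes when opposite constants are added to $e_1$ and $e_2$, so $D$ may be replaced by $D_{\rho\delta/4}$.

(c) By (a), $\int_0^x|r_j|f\leq Cx\ell^{m+1}$. So (\ref{ode}) gives
\begin{equation}
|y_j^{(k)}(x)|\leq C\ell^{m+1}x^{m-k},\qquad 0\leq k<m.\label{flux}
\end{equation}
Since $|w|\leq C(1+|\log x|)$, integration by parts produces no boundary terms, and
\begin{equation}
\langle r_j,w\rangle=-\int_0^1y_jw^{(m)}.\label{parts}
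\end{equation}
The integral over $(0,\ell)$ is $O(\ell^{m+1+\alpha})$ by (\ref{flux}). On $(\ell,1)$ write $y_j=\mu_je_j^{(m)}+\mu_j\eta_j^{(m)}$.
By (a), the first part contributes at most $C\mu^{1/2}\ell^{m+1}\ell^{\alpha-m-1/2}$. After one integration by parts, the second contributes at most $C\mu\sup_{[\ell,1]}|w^{(m-1)}|\leq C\mu\ell^{\alpha-m}$. Both are $O(\ell^{m+1+\alpha})$.
\end{proof}

We now describe the boundary layer. Fix $\vec{\vartheta}\in[0,1]^2$ with $\max_j\vartheta_j=1$.
Let $\mathcal{H}$ be the space of pairs $v$ of functions in $L_2(\mathbb{R}_+,x\,dx)$ with $v_j^{(m)}\in L_2(\mathbb{R}_+)$ whenever $\vartheta_j>0$. Such a $v_j$ belongs to $H^m(\mathbb{R}_+)$.
Since $\|T_0\|<1$, the Lax--Milgram lemma gives, for each $\vec{\beta}\in\mathbb{C}^2$, a unique $U\in\mathcal{H}$ such that
\begin{equation}
\sum_j\int_0^\infty(U_j+T_0U_{j'})v_j\,x\,dx+\sum_{j:\vartheta_j>0}\vartheta_j\Big\{\int_0^\infty U_j^{(m)}v_j^{(m)}-\beta_jv_j^{(m-1)}(0)\Big\}=0\label{inner}
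\end{equation}
for all $v\in\mathcal{H}$. Put $W_j=\vartheta_j(\beta_j+U_j^{(m)})$, with $W_j=0$ if $\vartheta_j=0$. In both cases
\begin{equation}
W_j(x)=(-1)^{m+1}\int_0^x\frac{(x-t)^{m-1}}{(m-1)!}(U_j+T_0U_{j'})(t)\,t\,dt.\label{volt}
\end{equation}
Both $U_j$ are bounded, because $U_j=-T_0U_{j'}$ if $\vartheta_j=0$. Hence $W_j=O(x^{m+1})$ at $0$, and
$$
M_j(z)=\int_0^\infty W_j(x)x^{z-1-m}dx
$$
is analytic in $-1<\re z<m$ and linear in $\vec{\beta}$. The next lemma is the key to the lower bounds.

\begin{lemma}\label{nonzero}
If $0<\re z_0<m$, neither of the linear forms $\vec{\beta}\mapsto M_1(z_0)\pm M_2(z_0)$ is zero. If $\vec{\vartheta}=(1,1)$, they are multiples of $\beta_1\pm\beta_2$.
\end{lemma}

\begin{proof}
Let $q(z)=(z-1)\cdots(z-m)$. For $-1<\re z<0$, the integral $\tilde U_j(z)$ converges absolutely, and (\ref{volt}), Fubini's theorem and (\ref{symbol}) give
\begin{equation}
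q(z)M_j(z)=-\{\tilde U_j(z)+\chi(z)\tilde U_{j'}(z)\}.\label{m1}
\end{equation}
As $t\downarrow0$, $x^{-t}U_j\to U_j$ in $L_2(x\,dx)$, so $\tilde U_j(-t+i\,\cdot)\to\tilde U_j(i\,\cdot)$ in $L_2(\mathbb{R})$. Thus (\ref{m1}) also holds almost everywhere on $\re z=0$.

Let $\vartheta_j>0$, and let $\psi$ be smooth with bounded support and equal to $1$ near $0$. Integration by parts gives
$$
M_j(z)=\int\psi W_jx^{z-1-m}+\frac{\vartheta_j\beta_j}{z-m}\int\psi'x^{z-m}+(-1)^m\vartheta_j\int U_j\{(1-\psi)x^{z-1-m}\}^{(m)} .
$$
This formula continues $M_j$ to $-1<\re z<N$, with at most a simple pole at $z=m$ and with polynomial growth in closed substrips.
For $\re z>2m$, the first two terms add up to $\vartheta_j\int\psi U_j^{(m)}x^{z-1-m}$, which can be integrated by parts $m$ times without boundary terms. Therefore
\begin{equation}
M_j(N+z)=\vartheta_jq(-z)\tilde U_j(z),\qquad -1<\re z<0.\label{m2}
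\end{equation}

Suppose that $M_1(z_0)=M_2(z_0)=0$ for some $\vec{\beta}$. The function
$$
S(z)=\frac{\sin\{\pi(z-m)/N\}}{\sin\{\pi(z-z_0)/N\}}
$$
has period $N$ and is bounded away from its poles. Each $SM_j$ is analytic in $0\leq\re z<N$: the zero of $M_j$ cancels the pole of $S$, and the zero of $S$ cancels the pole of $M_j$. So
$$
\Psi(z)=\sum_{j:\vartheta_j>0}\vartheta_j^{-1}(SM_j)(z)\,\overline{(SM_j)(N-\bar z)}
$$
is analytic in $0<\re z<N$. For $\epsilon>0$, Cauchy's theorem shows that
$$
\int_{\mathbb{R}}\Psi(t+i\omega)\exp\{\epsilon(t+i\omega-N/2)^2\}d\omega
$$
does not depend on $t\in(0,N)$. At $t=N/2$ it is nonnegative. For small $t=\re z>0$, (\ref{m2}) gives
$$
\Psi(z)=S(z)\overline{S(-\bar z)}\sum_{j=1}^2q(z)M_j(z)\overline{\tilde U_j(-\bar z)},
$$
where we used $M_j=0$ if $\vartheta_j=0$. The $M_j$ are bounded near the imaginary axis. We may therefore let $t\downarrow0$, apply (\ref{m1}), and then let $\epsilon\downarrow0$ by dominated convergence. This yields
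$$
0\leq-\int_{\mathbb{R}}|S|^2\Big\{|\tilde U_1|^2+|\tilde U_2|^2+2\chi\re\big(\tilde U_1\overline{\tilde U_2}\big)\Big\}(i\omega)\,d\omega .
$$
On the imaginary axis $|\chi|<1$ and $S\neq0$. Hence $U=0$, and (\ref{inner}) gives $\vartheta_1\beta_1=\vartheta_2\beta_2=0$.

If both $\vartheta_j$ are positive, the map $\vec{\beta}\mapsto(M_1(z_0),M_2(z_0))$ is thus invertible on $\mathbb{C}^2$. If $\vartheta_{j'}=0$, then $M_{j'}=0$ and $M_j(z_0)$ is a nonzero multiple of $\beta_j$. The first claim follows in both cases. The second follows from the symmetry of (\ref{inner}) in the two indices.
\end{proof}

\subsection*{Proof of Proposition \ref{bias}}

{\it Step 1: moments of the residual.}
Let $\phi_1(x)=\log x$ and $\phi_{z_1}(x)=x^{z_1-1}$. For $z\in\{1,z_1\}$ we have $\phi_z^{(m)}=A_zx^{z-1-m}$ with $A_z\neq0$.
Let $\varphi$ be smooth, equal to $1$ on some $[0,\epsilon]$ and to $0$ on $[1/2,1]$. We claim that, if $\re z<m$,
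\begin{equation}
\langle r_j,\varphi\phi_z\rangle=-f_0A_z\ell^{m+1+z}\{M_j(z)+o(1)\},\label{moment}
\end{equation}
where $M_j$ is computed with $\vec{\beta}=\vec{\beta}^0$.

Put $U_{j,\ell}(x)=\ell^{-m}e_j(\ell x)1\{\ell x\leq x_*\}$ and
$$
W_{j,\ell}(x)=\mu^{-1}y_j(\ell x)=(\mu_j/\mu)\{\eta_j^{(m)}(\ell x)+e_j^{(m)}(\ell x)\}.
$$
By Lemma \ref{apriori}(a), $U_{j,\ell}$ is bounded in $L_2(x\,dx)$ and $(\mu_j/\mu)^{1/2}e_j^{(m)}(\ell\,\cdot)$ is bounded in $L_2(0,1/\ell)$.
Let $v$ be smooth on $[0,\infty)$ with bounded support, and test (\ref{euler}) with $v(\cdot/\ell)$. Since $\mu=f_0\ell^N$, for small $\ell$ we get
$$
\int(U_{j,\ell}+T_0U_{j',\ell})v\,x\,dx+\int W_{j,\ell}v^{(m)}=0 .
$$
Pairs of such $v$ are dense in $\mathcal{H}$, so every weak limit point of $(U_{1,\ell},U_{2,\ell})$ solves (\ref{inner}). By uniqueness, $W_{j,\ell}\to W_j$ weakly in $L_2$ on bounded intervals.

Now use (\ref{parts}) with $w=\varphi\phi_z$. The part over $[\epsilon,1]$ is $O(\mu)$, and the part over $[0,\epsilon]$ is
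$$
-A_z\mu\ell^{z-m}\int_0^{\epsilon/\ell}W_{j,\ell}(x)x^{z-1-m}dx .
$$
By (\ref{flux}), $|W_{j,\ell}(x)|\leq Cx^m$. Also $W_{j,\ell}$ is the sum of a uniformly bounded function and one that is bounded in $L_2$. As $0<\re z<m$, both tails of the integral are uniformly small, and (\ref{moment}) follows.

{\it Step 2: representation of the bias.}
We have $r_\pm=(1\pm T)e_\pm$ and $Pe_\pm=0$. For $x\in I_\delta$, Lemma \ref{gap} gives a unique $w_x^\pm$ with $Pw_x^\pm=0$ and $(1\pm T)w_x^\pm=k_x-1$, and $\|w_x^\pm\|\leq C$. Then
\begin{equation}
e_\pm(x)=r_\pm(x)\mp\langle k_x-1,e_\pm\rangle=r_\pm(x)\mp\langle r_\pm,w_x^\pm\rangle.\label{rep}
\end{equation}
By (\ref{symbol}), Lemma \ref{corner} applies on $(0,\rho\delta)$ to $w_x^++1/2$ and to $w_x^--\phi_1/\chi'(1)$.
Choose $\tau>\sigma$ so that $1,z_1,\bar z_1$ are the only roots of $\chi^2=1$ with $0<\re z\leq\tau$. Near $0$ we obtain
$$
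w_x^-=\phi_1/\chi'(1)+c_x+R_x^-,\qquad w_x^+=\re\{\Phi(x)\phi_{z_1}\}-1/2+R_x^+ .
$$
This defines $\Phi$. The coefficients are bounded, and the remainders obey the bounds of Lemma \ref{corner}, uniformly in $x\in I_\delta$. The expansions near $1$ follow from $w_x^\pm(1-t)=w_{1-x}^\pm(t)$.

Take $\varphi$ supported where the expansions hold, and put $a_-^0=\langle r_-,\varphi\phi_1\rangle$ and $a_+^0=\langle r_+,\varphi\phi_{z_1}\rangle$.
Define $a_\pm^1$ in the same way after the reflection $t\mapsto1-t$, which preserves $P$ and replaces $\vec{\beta}^0$ by $\vec{\beta}^1$.
Split $w_x^\pm$ into $\varphi w_x^\pm$, $\varphi(1-\cdot)w_x^\pm$, and a part supported in some $I_{\delta'}\supset I_\delta$. Apply Lemma \ref{apriori}(c) with $\alpha=\min\{\tau,m\}$ to the constants and the remainders. Then (\ref{rep}) becomes
\begin{equation}
\begin{split}
e_-(x)&=(a_-^0+a_-^1)/\chi'(1)+O(\Xi),\\
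e_+(x)&=-\re\{a_+^0\Phi(x)+a_+^1\Phi(1-x)\}+O(\Xi),
\end{split}\label{rep2}
\end{equation}
where $\Xi=\ell^{m+1+\min\{\tau,m\}}+\max_j\sup_{I_{\delta'}}|r_j|$.

{\it Step 3: the remainder.}
Let $\sigma_0=\min\{\sigma,m\}>1$. By Lemma \ref{apriori}(c), $a_+^0$ and $a_+^1$ are $O(\ell^{m+1+\sigma_0})$. The leading term of $e_-$ is constant and does not contribute to $D_\delta$.
So (\ref{rep2}) and Lemma \ref{apriori}(b) show that for every small $\delta>0$ there is $\delta''>0$ with
$$
D_\delta\leq C\ell^{m+1+\sigma_0}+C\mu^{1/(4m)}D_{\delta''} .
$$
Each $D_\delta$ is bounded, by Lemma \ref{apriori}(a). Iterating $4m$ times gives $D_\delta=O(\ell^{m+1+\sigma_0})$ for every $\delta$.
By Lemma \ref{apriori}(b) again, $\Xi=o(\ell^{m+1+\sigma})$ if $\sigma<m$, and $\Xi=O(\mu)$ otherwise.

Since $2e_j=e_++(-1)^{j+1}e_-$, all the expansions follow from (\ref{rep2}) and (\ref{moment}), with
$$
\Lambda_-=-\frac{f_0A_1}{2\chi'(1)}\{M_1(1)-M_2(1)\},\qquad \Lambda_+=\frac{f_0A_{z_1}}{2}\{M_1(z_1)+M_2(z_1)\}.
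$$
Lemma \ref{nonzero} gives the stated properties of these maps.

{\it Step 4: the lower bound in (b).}
Take $\varphi=1$ on $[0,1/3]$. Since $\chi(z_1)=-1$, the function $(1+T)(\varphi\phi_{z_1})$ vanishes outside $I_{\rho/3}\subset I_\delta$. Hence
$$
|\langle r_+,\varphi\phi_{z_1}\rangle|=|\langle e_+,(1+T)(\varphi\phi_{z_1})\rangle|\leq C\sup_{I_\delta}|e_+|\leq C\sup_{\Omega_\delta}|e_\oplus| .
$$
By (\ref{moment}), the left side is $\ell^{m+1+\sigma}\{2|\Lambda_+(\vec{\beta}^0)|+o(1)\}$. $\Box$

\subsection*{Proof of Theorem \ref{mv}}

For $\vec{d}=(\vec{d}_1,\vec{d}_2)$, put $s_{d,j}=\vec{B}^T\vec{d}_j$ and $s_d(\vec{x})=s_{d,1}(x_1)+s_{d,2}(x_2)$. Let $P_n$ be the empirical law of the design, and define
\begin{gather*}
J(\vec{b}_j,\vec{d}_j)=K^{2m-1}(\Delta_m\vec{b}_j)^T\Delta_m\vec{d}_j,\qquad
\|\vec{d}\|_*^2=\|s_d\|^2+\sum_j\mu_jJ(\vec{d}_j,\vec{d}_j),\\
\mathcal{B}(\vec{b},\vec{d})=P_n(s_bs_d)+\sum_j\mu_jJ(\vec{b}_j,\vec{d}_j)+\frac{\gamma_n}{n}\vec{b}^T\vec{d}.
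\end{gather*}
Let $\vec{\iota}=(\vec{1},-\vec{1})$, so that $\hat{\vec{b}}\perp\vec{\iota}$.

By the local stability of $B$-splines (de Boor (2001)), the coefficients active on a knot interval $Q$ are at most $C\sup_Q|s_{d,j}|$. Also $\max_Qf(Q)^{-1}\leq CK^2$ and $\sum_Qf(Q)^{-1}\leq CK^2\log K$. Hence (\ref{poly}) and Lemma \ref{gap} give
\begin{equation}
\sup|s_d|\leq CK\|s_d\|,\qquad |\vec{d}|_1\leq2\min_{t}|\vec{d}+t\vec{\iota}|_1\leq CK\sqrt{\log K}\,\|s_d\|\label{inv}
\end{equation}
for $\vec{d}\perp\vec{\iota}$, where $|\cdot|_1$ is the sum of absolute values.

The matrix Chernoff inequality (Tropp (2012)) concerns the average of $n$ independent positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $B$. It states that all eigenvalues of the average lie in $[1/2,2]$, except with probability at most $2ke^{-cn/B}$.
By (\ref{inv}) we may take $B=CK^2$ in an orthonormal basis of the additive splines. So, with probability tending to one,
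$$
\|s_d\|^2/2\leq P_ns_d^2\leq2\|s_d\|^2\quad\mbox{for all }\vec{d}.
$$
We work on this event. On it, $\mathcal{B}(\vec{d},\vec{d})\geq\|\vec{d}\|_*^2/2$.

Let $F(\vec{d})$ be either $s_{d,j}(x)-P_ns_{d,j}$ or $s_d(\vec{x})$. Since $F(\vec{\iota})=0$, there is $\vec{w}\perp\vec{\iota}$ with $\mathcal{B}(\vec{w},\cdot)=F$. With $\bar{\vec{b}}=E[\hat{\vec{b}}|\mathbb{X}]$, the normal equations give $F(\hat{\vec{b}}-\bar{\vec{b}})=n^{-1}\sum_i\varepsilon_is_w(\vec{X}_i)$. Thus
\begin{equation}
V[F(\hat{\vec{b}})|\mathbb{X}]=n^{-1}P_ns_w^2.\label{var}
\end{equation}

{\it Part (a), variance.}
On $(0,1)$, the derivative formula for $B$-splines reads
\begin{equation}
s_{d,j}^{(m)}=K^{m-1}\sum_k(\Delta_m\vec{d}_j)_k\,\pi_k.\label{der}
\end{equation}
Here the $\pi_k$ are probability measures: normalized $B$-splines of degree $p-m$, or unit masses at the interior knots if $p=m-1$.
So $\int_Q|s_{d,j}^{(m)}|\leq C\{hJ(\vec{d}_j,\vec{d}_j)\}^{1/2}$ for intervals $Q$ of length $h\geq1/K$. Then (\ref{sob}) and Lemma \ref{gap} give
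\begin{equation}
\sup|s_d|\leq Ch^{-1}\|\vec{d}\|_*,\qquad |F(\vec{d})|\leq Ch^{-1/2}\|\vec{d}\|_*.\label{sup}
\end{equation}
Hence $P_ns_w^2\leq\mathcal{B}(\vec{w},\vec{w})\leq C/h$, and (\ref{var}) gives the upper bound.

{\it Part (a), bias.}
We compare $\bar{\vec{b}}$ with a spline approximation of $u$, as in Strang's lemma for finite elements. Put $\zeta=\bar h^m/(Kh)$.
Extend $u_j$ to $\mathbb{R}$ by its Taylor polynomials of degree $m-1$ at $0$ and $1$. By (\ref{ode}), $u_j^{(m)}\in H^m(\mathbb{R})$.
Comparing the minimum of (\ref{pop}) with its values at $(\eta_1,\eta_2)$ and at $0$ gives $\|e_j\|+h_j^m\|u_j^{(m)}\|_2\leq C\bar h^m$. Then (\ref{ode}) gives $h_j^{2m}\|u_j^{(2m)}\|_2\leq C\bar h^m$. Interpolation and (\ref{sob}) yield
\begin{equation}
h_j^{m+1}\|u_j^{(m+1)}\|_2\leq C\bar h^m,\qquad \sup_{[0,1]}|e_j|\leq C\bar h^m/h.\label{reg}
\end{equation}

Let $b^*_{k,j}$ be a fixed finite linear combination of values of $u_j(\kappa_k+\cdot/K)$, chosen so that $s_j^*=\vec{B}^T\vec{b}_j^*$ equals $u_j$ whenever $u_j$ is a polynomial of degree at most $p$. This is a standard quasi-interpolant (de Boor (2001)). Since $p\geq m-1$, Taylor's formula gives, on $[0,1]$,
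\begin{equation}
\begin{split}
\|s_j^*-u_j\|&\leq CK^{-m}\|u_j^{(m)}\|_2\leq C\zeta,\\
\sup|s_j^*-u_j|&\leq CK^{1/2-m}\|u_j^{(m)}\|_2\leq Ch^{-1/2}\zeta.
\end{split}\label{app}
\end{equation}
For $\vec{d}\perp\vec{\iota}$ with $\|\vec{d}\|_*=1$,
\begin{align*}
\mathcal{B}(\vec{b}^*-\bar{\vec{b}},\vec{d})={}&(P_n-P)\{(s_\oplus^*-\eta)s_d\}+P\{(s^*_\oplus-u_\oplus)s_d\}\\
&+\sum_j\{\langle r_j,s_{d,j}\rangle+\mu_jJ(\vec{b}_j^*,\vec{d}_j)\}+\frac{\gamma_n}{n}\vec{b}^{*T}\vec{d}.
\end{align*}
We bound the four terms uniformly in $\vec{d}$.

Expand $\vec{d}$ in a $\|\cdot\|_*$-orthonormal basis and use (\ref{sup}). The supremum of the first term then has second moment at most $Cn^{-1}h^{-2}\|s_\oplus^*-\eta\|^2\leq C\bar h^{2m}/(nh^2)\leq C\zeta^2$. The second term is $O(\zeta)$ by (\ref{app}).

By (\ref{ode}) and (\ref{der}), the $j$th summand of the third term equals
$$
\mu_jK^{m-1}\sum_k(\Delta_m\vec{d}_j)_k\Big[K^m(\Delta_m\vec{b}_j^*)_k-\int u_j^{(m)}d\pi_k\Big].
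$$
The bracket depends on $u_j$ only within a neighborhood $Q_k$ of $\kappa_k$ of length $C/K$. It vanishes for polynomials of degree at most $m$, because the weights of the quasi-interpolant sum to one.
It is therefore at most $CK^{-1/2}\|u_j^{(m+1)}\|_{L_2(Q_k)}$. By the Cauchy--Schwarz inequality and (\ref{reg}), the summand is at most $CK^{-1}h_j^m\|u_j^{(m+1)}\|_2\leq C\zeta$.

Finally, $\max|b^*_{k,j}|\leq C(1+\bar h^m/h)$ by (\ref{reg}) and (\ref{app}). By (\ref{inv}) and Assumption 3, the fourth term is $o(n^{-1/2})+O(\zeta)$.

Taking $\vec{d}$ proportional to the projection of $\vec{b}^*-\bar{\vec{b}}$ on $\vec{\iota}^\perp$ gives $\|\vec{b}^*-\bar{\vec{b}}\|_*=O_P(\zeta)+o(n^{-1/2})$. The bias formula follows from (\ref{sup}), (\ref{app}) and $P_nu_j=O_P(n^{-1/2})$.

{\it Part (b).}
Write $t=t_n$, and $x=x_j$ in the case of the surface. Let $\psi$ be smooth with compact support and equal to $1$ on $[-p-1,p+1]$. Put $d_{k,j}=\psi((\kappa_k-x)/t)$ and $\vec{d}_{j'}=\vec{0}$.
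Then $s_{d,j}(x)=1$ and $\|s_d\|\leq Ct^{1/2}$, so $F(\vec{d})\geq1/2$ for large $n$. We bound the three terms of $F(\vec{d})=\mathcal{B}(\vec{w},\vec{d})$.

The first is at most $Ct^{1/2}\|s_w\|$.
The vector $\mu_jK^{2m-1}\Delta_m^T\Delta_m\vec{d}_j$ has sum zero. It has $O(Kt)$ nonzero entries, each of size $O(\mu_jt^{-2m}K^{-1})=O(K^{-1})$, and they belong to $B$-splines supported in $I_{\delta/2}$.
By local stability and Lemma \ref{gap}, the second term is thus at most $Ct^{1/2}\|s_{w,j}-Ps_{w,j}\|\leq Ct^{1/2}\|s_w\|$.
By (\ref{inv}), the third is at most $Cn^{-1/2}\|s_w\|\leq Ct^{1/2}\|s_w\|$.
Hence $\|s_w\|^2\geq c/t$, and (\ref{var}) completes the proof. $\Box$

\subsection*{Proof of Theorem \ref{rate} and Corollary \ref{inter}}

For $m<\theta\leq2m$ put $t_n=n^{-1/(2\theta+1)}$, so that $(nt_n)^{-1}=t_n^{2\theta}$ and $Kt_n\to\infty$. We have
$$
\frac{\theta-m+3/2}{2\theta+1}\leq\frac{m+3/2}{4m+1}\leq\frac7{18}<\frac25 .
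$$
If $h\geq t_n$, it follows that $\bar h^mK^{-1}h^{-3/2}\leq\bar h^\theta t_n^{m-\theta-3/2}/K=o(\bar h^\theta)$. Thus
\begin{equation}
\mbox{the remainder in Theorem \ref{mv}(a) is }o_P(\bar h^\theta)\mbox{ whenever }h\geq t_n.\label{rem}
\end{equation}

(a) Here $h=\bar h=t_n$. The population bias is $O(t_n^\theta)$ by Proposition \ref{bias} and the definition of $\theta_k$. Theorem \ref{mv}(a) and (\ref{rem}) give the claim.

(b) Let $\mathcal{D}_1$ and $\mathcal{D}_2$ be the maxima over $\eta\in\{\eta^{[1]},\eta^{[2]}\}$ of $\max_j\sup_{I_\delta}|e_j|$ and of $\sup_{\Omega_\delta}|e_\oplus|$, respectively. We first show that
\begin{equation}
\mathcal{D}_k\geq c\bar h^{\theta_k}\quad\mbox{for all }\mu_1,\mu_2>0.\label{low}
\end{equation}
Choose a smooth $v$ with $\int v=1$, supported in an interval $Q\subset[1/3,2/3]$ such that $Q\times\{1/2\}\subset\Omega$. For $\eta=\eta^{[1]}$, equation (\ref{euler}) and $g^{(2m)}=(2m)!$ give
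$$
\int e_\oplus(\vec{x})v(x_1)dP+(-1)^m\mu_1\Big\{\int e_\oplus(x,1/2)v^{(2m)}(x)dx+(2m)!\Big\}=0 .
$$
Both integrals involve only points of $\Omega_\delta$, so $\mu_1\leq C(1+\mu_1)\mathcal{D}_2$. The same holds for $\mu_2$. Therefore
$$
2\mathcal{D}_1\geq\mathcal{D}_2\geq c\bar h^{2m},
$$
which is (\ref{low}) when $\theta_k=2m$.

Suppose that $\theta_k<2m$ and that $\mathcal{D}_k/\bar h^{\theta_k}\to0$ along some sequence. The last display forces $\mu\to0$, and along a subsequence $(\mu_1,\mu_2)/\mu$ converges.
For $\eta^{[1]}$ and $\eta^{[2]}$ we have $\vec{\beta}^1=\vec{0}$, and their two vectors $\vec{\beta}^0$ span $\mathbb{R}^2$. So the relevant map, $\Lambda_-$ or $\Lambda_+$, is nonzero at one of them. Proposition \ref{bias}(a) or (b) now gives a contradiction. This proves (\ref{low}).

For those $n$ with $h\geq t_n$, (\ref{low}) and (\ref{rem}) show that the largest squared bias is at least $c\bar h^{2\theta}\geq ct_n^{2\theta}$ with probability tending to one.
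For the other $n$, some $h_j<t_n$, and Theorem \ref{mv}(b) gives a variance of at least $c/(nt_n)=ct_n^{2\theta}$. Neither constant depends on the smoothing parameters.

(c) In both situations the term $Te_{j'}$ is absent from the Euler equation, so $r_j=e_j$. The proof of Lemma \ref{apriori}(b), without its last sentence, gives
$$
\sup_{I_\delta}|e_j|\leq C\mu+C\mu^{1/(4m)}\|e_j\|_{L_2(I_{\delta/4})} .
$$
Since $\|e_j\|\leq C$, iterating $4m$ times gives $e_j=O(\mu)$ on compact subsets of $(0,1)$.
The proof of Theorem \ref{mv}(a) uses the design only through the concavity of $f$ and the inequality of Lemma \ref{gap}, which is trivial here. So (\ref{rem}) applies with $\theta=2m$, and the claim follows.

For Corollary \ref{inter}, take $\theta=2m$ and $\delta$ so small that $x\in I_\delta$. Given $\mathbb{X}$, $\hat\eta_j(x)$ is normal. By Theorem \ref{mv} and (\ref{rem}), its standard deviation is of exact order $\mu$ with probability tending to one, and its bias is $e_j(x)+o_P(\mu)$. This gives the limit law.
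Under the condition on $\vec{\beta}^0$ and $\vec{\beta}^1$, Proposition \ref{bias}(a) gives $|e_j(x)|/\mu\asymp\ell^{1-m}\to\infty$, so the coverage tends to zero. $\Box$

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}\small
\item Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.
\item Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}, 529--544.
\item de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer.
\item Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.
\item Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.
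\item Kondrat'ev, V. A. (1967). Boundary problems for elliptic equations in domains with conical or angular points. {\it Trans. Moscow Math. Soc.} {\bf 16}, 227--313.
\item Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. {\it Ann. Statist.} {\bf 43}, 620--651.
\item Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. {\it Biometrika} {\bf 95}, 415--436.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} {\bf 27}, 1443--1490.
\item Marx, B. D. and Eilers, P. H. C. (1998). Direct generalized additive modeling with penalized likelihood. {\it Comput. Statist. Data Anal.} {\bf 28}, 193--209.
\item Moffatt, H. K. (1964). Viscous and resistive eddies near a sharp corner. {\it J. Fluid Mech.} {\bf 18}, 1--18.
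\item Rice, J. (1986). Convergence rates for partially splined models. {\it Statist. Probab. Lett.} {\bf 4}, 203--208.
\item Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. {\it Ann. Statist.} {\bf 11}, 141--156.
\item Strang, G. and Fix, G. J. (1973). {\it An Analysis of the Finite Element Method}. Prentice-Hall.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.
\item van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.
\item Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\item Wang, X., Shen, J. and Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. {\it Electron. J. Stat.} {\bf 5}, 1--17. See also arXiv:0912.1824.
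\item Xiao, L., Li, Y., Apanasovich, T. V. and Ruppert, D. (2012). Local asymptotics of P-splines. arXiv:1201.0708.
\item Yoshida, T. and Naito, K. (2012). Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.
\item Zhou, X. (1989). The Riemann--Hilbert problem and inverse scattering. {\it SIAM J. Math. Anal.} {\bf 20}, 966--986.
\end{description}

\end{document}
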